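# A short convergence proof for the batch gradient method with smoothing $L_{1/2}$ regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the convergence theorem of Wu, Fan, Zurada, Wang, Yang and Liu for feedforward neural networks trained with a smoothing $L_{1/2}$ penalty. The assumptions, the conclusions and the range of learning rates are exactly theirs. The main step is to restrict the error function to a line before estimating anything. This has three benefits. First, one scalar Taylor expansion replaces four separate expansions. Second, the backpropagation formulas are never needed, and the constant in the learning rate condition comes directly from the product rule. Third, the same estimate gives a learning rate, computable before training, for which the weights need not be assumed bounded.

*Key words:* Feedforward neural networks, Batch gradient method, Smoothing $L_{1/2}$ regularization, Directional derivative, Convergence

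## 1. Introduction

A common way to prune a feedforward neural network is to add to its error function a penalty that favors small weights. The $L_{1/2}$ regularizer of Xu et al. [1] promotes sparsity, but it has no derivative at zero. Wu et al. [2] smoothed it near zero and studied the resulting batch gradient method (BGMSR). Under an explicit condition on the learning rate, they proved that the error decreases and the gradient tends to zero. They also proved that the weights converge if they stay in a compact set with finitely many stationary points. Related results are known for online training [3] and for a smoothing $\ell_0$ penalty [4]; see also the review [5].

The proof in [2] expands the output layer, the hidden layer and the penalty separately. It then reassembles the gradient from the first order terms and estimates the remainders one by one. Convergence of the weights is obtained from a quoted lemma.

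General optimization theory offers another route. The descent lemma [6] shows that a short gradient step decreases a function whose gradient is Lipschitz continuous. A one-sided bound on a convex set is also enough; see e.g. [7, Theorem 3]. Such results assume the bound, however, and establishing it with the right constant is the main work in [2]. For general networks, Roulet and Harchaoui [8] estimate smoothness constants by a forward pass. Mu and Klabjan [9] estimate gradient differences layer by layer and obtain convergence rates for unpenalized training under a different learning rate rule.

In this paper the weights are moved along a line at unit speed, and the network is differentiated twice with respect to the single parameter of the line. A few inequalities then give precisely the constant of [2].

The tools are classical. The passage from a second derivative bound to descent is the usual argument for the descent lemma [6]. Propagating a directional derivative through a network is familiar from Pearlmutter [10]. The final step is a form of the argument associated with Ostrowski [11]; see also [12, Section 14.1]. The contribution here is their arrangement into a short proof of the full theorem, using only elementary calculus and compactness.

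Section 2 recalls the algorithm, and Section 3 states the results. Section 4 compares the proofs, and Section 5 concludes. The complete proofs are in the Appendix.

## 2. Batch gradient method with smoothing $L_{1/2}$ regularization (BGMSR)

### 2.1. The network and its error

We use the notation of [2]. The network has $p$ inputs, $q$ hidden nodes and one output, with transfer function $g:R\to R$. The output weights are $w_0=(w_{10},\dots,w_{q0})^T$. The weights entering hidden node $i$ are $w_i=(w_{i1},\dots,w_{ip})^T$, and $V$ is the matrix with rows $w_1^T,\dots,w_q^T$. The vector $W\in R^{q+pq}$ lists all the weights, and $\|\cdot\|$ is the Euclidean norm.

For $z\in R^q$ put $G(z)=(g(z_1),\dots,g(z_q))^T$. Given samples $(\xi^j,O^j)\in R^p\times R$, $1\le j\le J$, the square error is

$$\tilde E(W)=\sum_{j=1}^J g_j\big(w_0\cdot G(V\xi^j)\big),\qquad g_j(t)=\tfrac12\big(O^j-g(t)\big)^2 .$$

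### 2.2. Smoothing $L_{1/2}$ regularization

Fix $a>0$ and let

$$f(x)=\begin{cases}|x|, & |x|\ge a,\\[2pt] -\dfrac{x^4}{8a^3}+\dfrac{3x^2}{4a}+\dfrac{3a}{8}, & |x|<a.\end{cases}$$

The pieces agree to second order at $\pm a$, and $f''(x)=\frac{3}{2a}(1-x^2/a^2)$ for $|x|<a$. Thus $f$ is even, convex and of class $C^2$, with

$$f(x)\ge f(0)=\frac{3a}{8},\qquad 0\le f''(x)\le\frac{3}{2a}. \tag{2.1}$$

Write $F=\sqrt f$. For a penalty coefficient $\lambda>0$, the regularized error is

$$E(W)=\tilde E(W)+\lambda\sum_{i=1}^q\sum_{k=0}^p F(w_{ik}). \tag{2.2}$$

With $E_W$ denoting its gradient, BGMSR is the iteration

$$W^{n+1}=W^n-\eta E_W(W^n),\qquad n=0,1,2,\dots \tag{2.3}$$

## 3. Convergence Results

The assumptions of [2] are the following.

$(A1)$ The functions $g$, $g'$ and $g''$ are bounded on $R$.

$(A2)$ The sequence $\{w_0^n\}$ is bounded.

$(A3)$ $0<\eta<\dfrac{1}{M\lambda+C_1}$, with $M=\dfrac{\sqrt6}{4\sqrt{a^3}}$ and $C_1$ as in (3.1).

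$(A4)$ All $W^n$ lie in a compact set $\Phi$ for which $\Phi_0=\{W\in\Phi:E_W(W)=0\}$ is finite.

The constants are also those of [2], with a common factor taken out of $C_1$:

$$\begin{aligned}
C_1&=\tfrac12JC_3\Big[\,2(1+C_2)\max\{C_2^2,C_5^2\}+1+C_2+C_3C_4^2C_5\Big],\\
C_2&=\max\{\sqrt q\,C_3,\ (C_3C_4)^2\},\\
C_3&=\sup_{t\in R,\ 1\le j\le J}\max\{|g(t)|,|g'(t)|,|g''(t)|,|g_j'(t)|,|g_j''(t)|\},\\
C_4&=\max_{1\le j\le J}\|\xi^j\|,\qquad C_5=\sup_{n\ge0}\|w_0^n\|.
\end{aligned}\tag{3.1}$$

Under $(A1)$ and $(A2)$ they are finite, and $E_W$ is continuous.

**Theorem 3.1** (Wu et al. [2]). Let $\{W^n\}$ be given by (2.3), with any $W^0$. Under $(A1)$–$(A3)$,

(i) $E(W^{n+1})\le E(W^n)$ for all $n\ge0$;

(ii) $E(W^n)$ converges to some $E^*\ge0$;

(iii) $\|E_W(W^n)\|\to0$.

If $(A4)$ holds as well, then

(iv) $W^n$ converges to some $W^*\in\Phi_0$.

Since $C_5$ depends on the whole trajectory, $(A3)$ as stated cannot be checked before training. The next statement removes this difficulty and is not needed for Theorem 3.1. The idea of bounding the weights through the penalty appears, for the square penalty, in [13].

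**Corollary 3.2.** Assume $(A1)$ and put $\rho=(E(W^0)/\lambda)^2$. If $(A3)$ holds with $\rho$ in place of $C_5$, then $\|W^n\|\le\rho$ for all $n$, and (i)–(iii) hold. If moreover $E$ has only finitely many stationary points in the ball $\|W\|\le\rho$, then $W^n$ converges to one of them.

## 4. Comparison of the Proofs

The algorithm is unchanged, so we refer to [2] for numerical examples. Table 1 compares the two proofs of Theorem 3.1.

Table 1: Ingredients of the two proofs (equation numbers in the middle column are those of [2])

| Ingredient | Proof in [2] | Present proof |
|---|---|---|
| Taylor or mean value expansions | four: (6.4), (6.5), (6.7), (6.8) | one, in one variable |
| Remainder terms | four: (6.7), (6.10)–(6.12) | one |
| Formulas for the partial derivatives of $E$ | used in (6.5), (6.6) | not used |
| Intermediate constants $C_6,\dots,C_9$ | used | not used |
| Summation over the iterations | used | not used |
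| Quoted convergence lemma | used | none |

The present proof also requires less than the route through a Lipschitz constant for $E_W$. To reach the range $(A3)$ by that route, one must bound gradient differences, or the Hessian norm, with constant $2(M\lambda+C_1)$. This involves $F''$ from below as well as from above. Compactness alone gives an unspecified constant, and hence a weaker theorem. Here an upper bound on one scalar second derivative suffices.

## 5. Conclusions

The convergence theorem for BGMSR rests on one fact: in the convex region $\|w_0\|\le C_5$, the second derivative of $E$ in any unit direction is at most $2(M\lambda+C_1)$. Condition $(A3)$ is therefore the familiar requirement that the learning rate be less than two divided by a curvature bound. All four conclusions follow in a few lines.

## 6. Appendix

**Lemma 6.1.** Assume $(A1)$. Let $C_5$ be any nonnegative number, and define $C_1,\dots,C_4$ by (3.1). If $W(t)$ is an affine function of $t\in R$ with $\|W'(t)\|=1$, then

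$$\frac{d^2}{dt^2}E(W(t))\le2(M\lambda+C_1)\qquad\text{whenever }\|w_0(t)\|\le C_5 .$$

*Proof.* Fix $j$ and regard $z=V\xi^j$, $y=G(z)$ and $u=w_0\cdot y$ as functions of $t$. Both $w_0$ and $z$ are affine, with $\|w_0'\|\le1$ and $\|z'\|^2=\sum_{i=1}^q(w_i'\cdot\xi^j)^2\le C_4^2$. Since $y_i'=g'(z_i)z_i'$ and $y_i''=g''(z_i)(z_i')^2$, we have

$$\|y\|\le\sqrt q\,C_3\le C_2,\qquad \|y'\|\le C_3C_4\le\sqrt{C_2},\qquad \|y''\|\le\sum_{i=1}^q|y_i''|\le C_3C_4^2 .$$

The product rule and the Cauchy–Schwarz inequality give

$$\begin{aligned}
(u')^2&=(w_0'\cdot y+w_0\cdot y')^2\le2(C_2^2+C_2C_5^2)\le2(1+C_2)\max\{C_2^2,C_5^2\},\\
|u''|&=|2w_0'\cdot y'+w_0\cdot y''|\le2\sqrt{C_2}+C_3C_4^2C_5\le1+C_2+C_3C_4^2C_5 .
\end{aligned}$$

The two right-hand sides add up to the bracket in (3.1). Hence

$$\frac{d^2}{dt^2}g_j(u)=g_j''(u)(u')^2+g_j'(u)u''\le C_3\big((u')^2+|u''|\big)\le\frac{2C_1}{J},$$

so the $J$ terms of $\tilde E$ contribute at most $2C_1$.

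For the penalty, $f=F^2$ gives $f''=2(F')^2+2FF''\ge2FF''$. By (2.1),

$$F''\le\frac{f''}{2F}\le\frac{3/(2a)}{2\sqrt{3a/8}}=2M .$$

The penalty therefore contributes $\lambda\sum_{i,k}F''(w_{ik})(w_{ik}')^2\le2M\lambda$. $\square$

We now take the four statements of the theorem in turn.

*Proof of (i) of Theorem 3.1.* Put $d_n=\|E_W(W^n)\|$ and $\gamma=\eta-(M\lambda+C_1)\eta^2$, which is positive by $(A3)$. If $d_n>0$, the segment

$$W(t)=W^n-\frac{t}{d_n}E_W(W^n),\qquad 0\le t\le\eta d_n,$$

runs from $W^n$ to $W^{n+1}$ at unit speed. The bound $\|w_0(t)\|\le C_5$ holds at both ends, and hence throughout by convexity. The derivative of $E(W(t))$ at $t=0$ is $-d_n$. We apply Taylor's formula with Lagrange remainder, which needs only the existence of the second derivative. By Lemma 6.1,

$$E(W^{n+1})-E(W^n)\le-\eta d_n^2+(M\lambda+C_1)(\eta d_n)^2=-\gamma d_n^2. \tag{6.1}$$

If $d_n=0$, then $W^{n+1}=W^n$ and (6.1) holds trivially. This proves (i).

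*Proof of (ii) of Theorem 3.1.* The sequence $E(W^n)$ is nonincreasing by (i) and nonnegative by (2.2), so it has a limit $E^*\ge0$.

*Proof of (iii) of Theorem 3.1.* By (6.1) and (ii), $\gamma d_n^2\le E(W^n)-E(W^{n+1})\to0$.

*Proof of (iv) of Theorem 3.1.* Every subsequence of $\{W^n\}$ has a cluster point in the compact set $\Phi$. This point lies in $\Phi_0$, by (iii) and the continuity of $E_W$. Hence $\Phi_0$ is nonempty and $\operatorname{dist}(W^n,\Phi_0)\to0$. Let $P^n$ be a point of $\Phi_0$ nearest to $W^n$. Then

$$\|P^{n+1}-P^n\|\le\|P^{n+1}-W^{n+1}\|+\eta d_n+\|W^n-P^n\|\to0 .$$

As $\Phi_0$ is finite, $P^n$ equals one point $W^*\in\Phi_0$ for all large $n$. Thus $W^n\to W^*$, and Theorem 3.1 is proved. $\square$

*Proof of Corollary 3.2.* The convex function $f$ lies above its tangent lines $x\mapsto\pm x$, so $F(x)\ge|x|^{1/2}$. Hence $E(W)\ge\lambda\|W\|^{1/2}$. Likewise $E(W)>\lambda\|w_0\|^{1/2}$, where the inequality is strict because the hidden weights add positive terms to (2.2). Therefore

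$$E(W)\le E(W^0)\quad\Longrightarrow\quad\|W\|\le\rho\ \text{ and }\ \|w_0\|<\rho. \tag{6.2}$$

The proof of (i), with $\rho$ in place of $C_5$, shows that a gradient step with learning rate in $(0,\eta]$ does not increase $E$, provided $\|w_0\|\le\rho$ at both of its ends.

Suppose $E(W^n)\le E(W^0)$, so that $\|w_0^n\|<\rho$. If $\|w_0^{n+1}\|>\rho$, then a shorter gradient step from $W^n$ ends at a point with $\|w_0\|=\rho$. At that point $E\le E(W^0)$, which contradicts (6.2). So $\|w_0^{n+1}\|\le\rho$, and hence $E(W^{n+1})\le E(W^0)$.

By induction and (6.2), $\|W^n\|\le\rho$ for all $n$. In particular $C_5\le\rho$. Since $C_1$ is nondecreasing in $C_5$, both $(A2)$ and $(A3)$ hold. Theorem 3.1 now applies, with $\Phi=\{W:\|W\|\le\rho\}$ for the last assertion. $\square$
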